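\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}[1]{\mathbb I\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Chi-Square Moments Suffice for Compressive Mahalanobis Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Mahalanobis metric for high-dimensional data can be learnt cheaply from a Gaussian random projection of the data. Palias and Kab\'an bounded the generalisation error and the excess empirical error of this approach in terms of the stable dimension of the data support. Their proof goes through a comparison of Gaussian processes and Gaussian concentration of measure. In this paper, we obtain both guarantees without these tools. The errors depend on the projection only through averages over the data, so Jensen's inequality reduces the analysis to the length of a single projected vector, and Markov's inequality finishes it. The resulting bounds hold under the same assumptions and are smaller than the original ones for all values of the parameters. In particular, the stable dimension drops out.
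\end{abstract}

\section{Introduction}
Nearest neighbour rules and many clustering methods are only as good as the distance they are given. Mahalanobis metric learning fits this distance to labelled examples, by looking for a linear map that keeps points of one class close and points of different classes apart \cite{xing,weinberger}. When only the scale of the map is restricted, the number of examples needed in the worst case is proportional to the number of features \cite{verma}.

One remedy is to multiply the $d$-dimensional data by a random $k\times d$ matrix, and to learn the metric in $k$ dimensions. Palias and Kab\'an \cite{palias} analysed this procedure for a Gaussian matrix. Their main theorem is a uniform generalisation bound, in which $d$ is replaced by the \emph{stable dimension} of the data support. A companion theorem bounds the increase in empirical error caused by the compression.

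Most of the work in their proofs goes into controlling the \emph{largest} projected distance between two points of the support. This is the supremum of a Gaussian process. The two theorems, however, only require control of an \emph{average} of projected distances, and this is an elementary task.

\subsection{Our contributions}
We give short proofs of both guarantees of \cite{palias}:
\begin{itemize}
\item Theorem~\ref{th:gen} implies the generalisation bound of \cite[Theorem 6]{palias};
\item Theorem~\ref{th:excess} implies the excess empirical error bound of \cite[Theorem 9]{palias}.
\end{itemize}
Nothing is lost in the constants or in the confidence level, and neither of our bounds involves the ambient or the stable dimension.

The argument of \cite{palias} constructs two Gaussian processes, compares their increments, and applies the Sudakov--Fernique inequality. It then invokes concentration for Lipschitz functions of a Gaussian vector, and passes between two versions of the Gaussian width. For the main theorem, we replace all of these steps by one moment calculation (Lemma~\ref{lem:average}). The calculation wastes a factor of two, which we recover by centring the hypothesis class.

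The step that we share with \cite{palias} is the textbook Rademacher bound, which does not involve the projection. It is quoted there; we recall its proof from McDiarmid's inequality, so that no lemma of \cite{palias} is assumed here.

\subsection{Related work}
The closest work is \cite{palias}, whose setting we adopt, and whose proofs are the only earlier proofs of these guarantees that we know of. They rest on an extension of Gordon's theorem \cite{gordon} to arbitrary bounded sets. The Cauchy--Schwarz estimate for the Rademacher complexity of Mahalanobis metrics comes from Verma and Branson \cite{verma}. It leads to a fourth moment of the projected distances, which already appears in \cite{palias}, where it is bounded by a supremum. Our proof departs from theirs at this point. The centring uses the familiar invariance of Rademacher averages under translation \cite[Chapter 26]{shalev}.

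It is known that random projections are easier to control on average than in the worst case. Bartal, Fandina and Neiman \cite{bartal} bound moments of the distortion of a Gaussian projection, independently of the number of points. Roosta-Khorasani and Ascher \cite{roosta} use convexity of the exponential to reduce a randomised trace estimator to a single direction, and we use the same device in Theorem~\ref{th:excess}. The Chernoff calculation there is the usual one from proofs of the Johnson--Lindenstrauss lemma \cite{dasgupta,achlioptas}. For a general account of learning from randomly projected data, see \cite{kaban}.

\section{Theoretical results}
\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\tr(\cdot)$ and $\sigma_{\max}(\cdot)$ for the Frobenius norm, the trace and the largest singular value. The identity matrix of order $k$ is $I_k$, and $t_+:=\max\{t,0\}$. A subscript on $\E$ indicates the variable being averaged, with the others held fixed.

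The setting is that of \cite{palias}. Fix a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, where $\mathcal X\subset\mathbb R^d$ and $0<\diam(\mathcal X)<\infty$. The training set $T$ consists of $2n$ independent draws $(x_j,y_j)$ from $\mathcal D$, arranged in $n$ pairs. The $i$-th pair enters the problem through
\begin{equation}
z_i:=x_{2i-1}-x_{2i},\qquad c_i:=\I{y_{2i-1}=y_{2i}},
\end{equation}
and $(z,c)$ denotes an independent copy of $(z_1,c_1)$. The projection $R\in\mathbb R^{k\times d}$ has i.i.d.\ $\mathcal N(0,1/k)$ entries, and is independent of the data.

The ambient and compressed hypothesis classes are
\begin{align}
\mathcal M&:=\{M_0\in\mathbb R^{d\times d}:\sigma_{\max}(M_0)=1/\diam(\mathcal X)\},\\
\mathcal M_k&:=\{M\in\mathbb R^{k\times k}:\sigma_{\max}(M)=1/\diam(\mathcal X)\}.
\end{align}
Given $\rho>0$ and $0<l<u$, a squared distance $t$ incurs the loss
\begin{equation}
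\ell(t,c):=\begin{cases}
\min\{1,\rho(t-u)_+\}&\text{if }c=1,\\
\min\{1,\rho(l-t)_+\}&\text{if }c=0,
\end{cases}
\end{equation}
which lies in $[0,1]$ and is $\rho$-Lipschitz in $t$. The true and empirical errors of $M\in\mathcal M_k$, and the empirical error of $M_0\in\mathcal M$, are
\begin{align}
L^R_{\mathcal D}(M)&:=\E_{z,c}\,\ell(\|MRz\|^2,c),\\
\hat L^R_T(M)&:=\frac1n\sum_{i=1}^n\ell(\|MRz_i\|^2,c_i),\\
\hat L_T(M_0)&:=\frac1n\sum_{i=1}^n\ell(\|M_0z_i\|^2,c_i).
\end{align}

The next definition serves only to state the bounds of \cite{palias}. All we need is that the quantity it defines is non-negative.

\begin{definition}[Stable dimension {\cite[Definition 7.6.2]{vershynin}}]
With $g$ a standard Gaussian vector in $\mathbb R^d$, put
\begin{equation}
s(\mathcal X):=\frac{\E\sup_{x,x'\in\mathcal X}(g^\top(x-x'))^2}{\diam(\mathcal X)^2}.
\end{equation}
\end{definition}

Dividing the data by $\diam(\mathcal X)$, and multiplying the hypotheses by it, changes neither the errors nor $s(\mathcal X)$. We therefore take $\diam(\mathcal X)=1$ from now on. Then $\|z\|\le1$, and every hypothesis has largest singular value $1$.

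We use a single property of $R$. For a fixed vector $v$, the vector $Rv$ has i.i.d.\ $\mathcal N(0,\|v\|^2/k)$ coordinates, so $k\|Rv\|^2$ is distributed as $\|v\|^2\chi^2_k$. When $\|v\|\le1$, the formulas for the moments and the moment generating function of $\chi^2_k$ give
\begin{align}
\E_R\|Rv\|^{2p}&\le\prod_{j=0}^{p-1}\Big(1+\frac{2j}k\Big),&&p=1,2,\ldots,\label{eq:moments}\\
\E_R\,e^{\lambda k\|Rv\|^2}&\le(1-2\lambda)^{-k/2},&&0\le\lambda<\tfrac12.\label{eq:mgf}
\end{align}

The following lemma takes the place of the Gaussian process argument.

\begin{lemma}\label{lem:average}
Let $q(R):=(\E_z\|Rz\|^4)^{1/2}$ and $0<\epsilon<1$. With probability at least $1-\epsilon/2$ over $R$,
\begin{equation}
q(R)\le2\Big(1+\frac{\log_2\frac2\epsilon}k\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $p:=\lceil\log_2\frac2\epsilon\rceil$. Since $p\ge2$, the map $t\mapsto t^{p/2}$ is convex. By Jensen's inequality, then \eqref{eq:moments}, and then the arithmetic--geometric mean inequality,
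\begin{equation}
\E_R\,q(R)^p\le\E_z\E_R\|Rz\|^{2p}\le\Big(1+\frac{p-1}k\Big)^p.
\end{equation}
By Markov's inequality, $q(R)$ exceeds $2(1+\frac{p-1}k)$ with probability at most $2^{-p}\le\epsilon/2$. Finally, $p-1\le\log_2\frac2\epsilon$.
\end{IEEEproof}

We also need the standard Rademacher bound \cite{bartlett}. Neither the statement nor the proof below is new; see e.g.\ \cite[Chapter 26]{shalev}. The proof uses McDiarmid's inequality \cite{mcdiarmid}: if a function $\Phi$ of $n$ independent variables changes by at most $1/n$ when any one of them is altered, then $\Prob(\Phi>\E\Phi+t)\le e^{-2nt^2}$ for all $t>0$. Our suprema are of continuous functions over compact sets of matrices, so they are measurable.

\begin{lemma}[Rademacher bound]\label{lem:rad}
Fix $R$ and $0<\delta<1$, and let $\xi_1,\ldots,\xi_n$ be independent uniform signs, independent of $T$. With probability at least $1-\delta$ over $T$,
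\begin{multline}\label{eq:rad}
\sup_{M\in\mathcal M_k}\big(L^R_{\mathcal D}(M)-\hat L^R_T(M)\big)\le\\
\frac{2\rho}n\,\E_{T,\xi}\sup_{M\in\mathcal M_k}\sum_{i=1}^n\xi_i\|MRz_i\|^2+\sqrt{\frac{\ln\frac1\delta}{2n}}.
\end{multline}
\end{lemma}
\begin{IEEEproof}
Call the left-hand side $\Phi$. As $\ell\in[0,1]$, McDiarmid's inequality applies to $\Phi$ as a function of the $n$ pairs, so it is enough to bound $\E\Phi$ by the first term on the right. Put $f_i(M):=\|MRz_i\|^2$ and $h_i(M):=\ell(f_i(M),c_i)$, and define $h_i'$ in the same way from an independent copy of $T$. Jensen's inequality and the symmetry of $h_i'-h_i$ give
\begin{align}
n\,\E\Phi&\le\E\sup_M\sum_i\xi_i\big(h_i'(M)-h_i(M)\big)\nonumber\\
&\le2\,\E\sup_M\sum_i\xi_ih_i(M).
\end{align}
We now replace $h_i$ by $\rho f_i$, one index at a time. Condition on everything except $\xi_i$, and let $U(M)$ be the sum of the other terms. Then
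\begin{align}
&2\,\E_{\xi_i}\sup_M\big(U(M)+\xi_ih_i(M)\big)\nonumber\\
&\quad=\sup_{M,N}\big(U(M)+U(N)+h_i(M)-h_i(N)\big)\nonumber\\
&\quad\le\sup_{M,N}\big(U(M)+U(N)+\rho|f_i(M)-f_i(N)|\big)\nonumber\\
&\quad=2\,\E_{\xi_i}\sup_M\big(U(M)+\rho\,\xi_if_i(M)\big),
\end{align}
where the absolute value can be dropped because $M$ and $N$ may be exchanged. After $n$ replacements we have the claim.
\end{IEEEproof}

We can now prove the main theorem.

\begin{theorem}[Compressed generalisation error]\label{th:gen}
Let $0<\epsilon<1$. With probability at least $1-\epsilon$ over $R$ and $T$, simultaneously for all $M\in\mathcal M_k$,
\begin{multline}\label{eq:gen}
L^R_{\mathcal D}(M)-\hat L^R_T(M)\le\\
2\rho\sqrt{\frac kn}\Big(1+\frac{\log_2\frac2\epsilon}k\Big)+\sqrt{\frac{\ln\frac2\epsilon}{2n}}.
\end{multline}
The right-hand side is smaller than the bound of \cite[Theorem 6]{palias}, which is
\begin{equation}\label{eq:gen-original}
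2\rho\sqrt{\frac kn}\Bigg(1+\sqrt{\frac{s(\mathcal X)}k}+\sqrt{\frac{2\ln\frac2\epsilon}k}\Bigg)^2+\sqrt{\frac{\ln\frac2\epsilon}{2n}}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix $R$, and let $S:=\sum_i\xi_i(Rz_i)(Rz_i)^\top$. The signs are independent and centred, so
\begin{equation}
\E_{T,\xi}\tr S=0,\qquad\E_{T,\xi}\|S\|_F^2=n\,q(R)^2.
\end{equation}
For $M\in\mathcal M_k$, the symmetric matrix $M^\top M-\frac12I_k$ has its eigenvalues in $[-\frac12,\frac12]$, so its Frobenius norm is at most $\frac12\sqrt k$. By the Cauchy--Schwarz inequality,
\begin{align}
\sum_i\xi_i\|MRz_i\|^2&=\tfrac12\tr S+\tr\big((M^\top M-\tfrac12I_k)S\big)\nonumber\\
&\le\tfrac12\tr S+\tfrac12\sqrt k\,\|S\|_F.
\end{align}
Hence the expectation in \eqref{eq:rad} is at most $\frac12\sqrt{kn}\,q(R)$. For each $R$, Lemma~\ref{lem:rad} thus gives, with probability at least $1-\epsilon/2$ over $T$ and for all $M\in\mathcal M_k$,
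\begin{equation}
L^R_{\mathcal D}(M)-\hat L^R_T(M)\le\rho\sqrt{\frac kn}\,q(R)+\sqrt{\frac{\ln\frac2\epsilon}{2n}}.
\end{equation}
Lemma~\ref{lem:average} and a union bound yield \eqref{eq:gen}. The comparison with \eqref{eq:gen-original} follows from $\log_2\frac2\epsilon<2\ln\frac2\epsilon$, on expanding the square.
\end{IEEEproof}

For $k\ge\log_2\frac2\epsilon$, the first term of \eqref{eq:gen} is at most $4\rho\sqrt{k/n}$. This is the rate of \cite{verma} for data that are $k$-dimensional to begin with, and it holds whatever the shape of the support.

We turn to the second guarantee, which compares the empirical errors before and after compression. Here we average over the training set, and use \eqref{eq:mgf} in place of \eqref{eq:moments}.

\begin{theorem}[Excess empirical error]\label{th:excess}
Fix any training set $T$, and let $0<\epsilon<1$. With probability at least $1-\epsilon$ over $R$, simultaneously for all $M\in\mathcal M_k$ and $M_0\in\mathcal M$,
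\begin{equation}\label{eq:excess}
\hat L^R_T(M)-\hat L_T(M_0)\le\rho\Bigg(1+\sqrt{\frac{2\ln\frac1\epsilon}k}\Bigg)^2.
\end{equation}
This implies \cite[Theorem 9]{palias}, which has the additional summand $\sqrt{s(\mathcal X)/k}$ inside the square.
\end{theorem}
\begin{IEEEproof}
Let $w_i:=\|Rz_i\|^2$ if $c_i=1$, and $w_i:=1$ if $c_i=0$. For all $M$ and $M_0$,
\begin{equation}
\ell(\|MRz_i\|^2,c_i)-\ell(\|M_0z_i\|^2,c_i)\le\rho w_i.
\end{equation}
For $c_i=1$, this holds because $0\le\ell(t,1)\le\rho t$ when $t\ge0$. For $c_i=0$, the loss is non-increasing and $\|M_0z_i\|\le1$, so the difference is at most $\ell(0,0)-\ell(1,0)\le\rho$. The left-hand side of \eqref{eq:excess} is therefore at most $\rho w$, where $w:=\frac1n\sum_iw_i$.

For $0\le\lambda<\frac12$, convexity of the exponential gives
\begin{equation}
\E_R\,e^{\lambda kw}\le\frac1n\sum_{i=1}^n\E_R\,e^{\lambda kw_i}\le(1-2\lambda)^{-k/2},
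\end{equation}
where we used \eqref{eq:mgf} when $c_i=1$, and $1-2\lambda\le e^{-2\lambda}$ when $c_i=0$. Take $r:=\sqrt{2\ln(1/\epsilon)/k}$ and $\lambda:=r/(2+2r)$. By Markov's inequality and $1+r\le e^r$,
\begin{align}
\Prob\big(w>(1+r)^2\big)&\le(1+r)^{k/2}e^{-kr(1+r)/2}\nonumber\\
&\le e^{-kr^2/2}=\epsilon,
\end{align}
as required.
\end{IEEEproof}

Since Theorem~\ref{th:excess} holds for every fixed $T$, it also holds over the joint draw of $R$ and $T$.

\begin{remark}
As in \cite{palias}, the projection is oblivious to the data, and our proofs use this. The extension of Gordon's theorem in \cite[Lemma 4]{palias} gives more than the two theorems require, since it also controls points of $\mathcal X$ chosen after seeing $R$. We bypass that lemma and do not reprove it. Control of that kind must depend on the support: if $\mathcal X$ is a ball of diameter $1$, the largest squared projected distance is $\sigma_{\max}(R)^2\ge\|R\|_F^2/k$, and the latter has mean $d/k$.
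\end{remark}

\begin{remark}
Both theorems remain true if the entries of $R$ are independent and symmetric, with even moments no larger than those of $\mathcal N(0,1/k)$. Uniform entries in $\{\pm1/\sqrt k\}$ are an example. The reason is a moment comparison in the manner of Achlioptas \cite{achlioptas}. The quantity $\|Rv\|^{2p}$ is a polynomial with non-negative coefficients in the variables $R_{ij}v_j$. Monomials containing an odd power have mean zero, and the mean of any other is at most its Gaussian value. This proves \eqref{eq:moments}, and summing the exponential series proves \eqref{eq:mgf}.
\end{remark}

\section{Conclusions and Future Work}
We proved the two guarantees of Palias and Kab\'an for compressive Mahalanobis metric learning from the chi-square law of a single projected vector. Keeping the averages over the data, instead of bounding them by suprema, removes Gaussian process theory from the proofs and the stable dimension from the bounds.

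This does not mean that intrinsic dimension is irrelevant to the accuracy of the learnt metric, and the experiments in \cite{palias} indicate that it matters. Theorem~\ref{th:excess}, like its predecessor, compares an arbitrary compressed metric with an arbitrary ambient one, and its bound never falls below $\rho$. A natural next step is to compare the \emph{best} metrics in the two classes, where we expect the geometry of the data to play a part.

\end{document}
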